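\documentclass[]{article}

\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{booktabs}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Noise-Independent Global Optimality of Quaternion Rotation Estimation in SLAM via Forbidden Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rotation estimation is the main source of non-convexity in pose graph optimization. In this paper, we study the rotation part of the unit quaternion model with von Mises--Fisher noise, and determine the graphs on which it can be solved globally for all measurements and weights. We prove that every local minimizer is global, for all data, if and only if each block of the graph has at most four vertices or at most two independent loops. This class has three forbidden minors. Then we show that the semidefinite relaxation is exact for all data if and only if the graph excludes nine explicit minors on six vertices, and we list the possible blocks. Furthermore, for graphs with $\ell$ loop closures, the relaxation rank needed to remove all spurious local minimizers is of order $\ell$ in the worst case, whatever the number of poses. Two examples show that three loops already create spurious minimizers under equal weights and arbitrarily small noise, and that one loop does so once translations are included.
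\end{abstract}

\section{Introduction}
In graph-based simultaneous localization and mapping (SLAM) \cite{cadena}, the poses of a robot are the vertices of a graph and the relative measurements are its edges. Odometry provides a spanning tree, and every further edge is a loop closure. Pose graph optimization (PGO) fits the poses to these measurements. The translations solve a linear least squares problem once the rotations are known, so the rotations are commonly estimated first \cite{carlone,hartley}.

Chen, Cui, Han and Qi \cite{chen} recently modeled the rotational noise by a von Mises--Fisher (vMF) distribution on the unit quaternions. They chose this representation for its low storage and cheap projection, and they bounded the number of iterations that their algorithm PieADMM needs to reach an approximate stationary point. On their circular ring dataset, PieADMM recovered almost the same trajectory from two different initializations.

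The choice of representation also changes the optimization landscape. The vMF cost distinguishes $q$ from $-q$, so it is a function on the sphere $\mathcal S^3$ and does not descend to $SO(3)$. With rotation matrices, a long ring has spurious local minimizers even without noise \cite{markdahl21}. For the rotation part of the quaternion model, we will see that a ring has none under any noise. This suggests the question of the present paper: \emph{on which pose graphs is the quaternion rotation model globally solvable, whatever the measurements are?}

\subsection{Literature Review}
Table \ref{tab} collects the closest results, which we discuss in two groups.

The first group restricts the noise. The quaternion least squares cost goes back to Govindu \cite{govindu}, and Fredriksson and Olsson \cite{fredriksson} certified its minimizers by Lagrangian duality. Semidefinite relaxations are exact under small noise \cite{rosen,eriksson}, and Chen, Zhao, Cui and So \cite{chenso} studied the quaternion relaxation under Gaussian noise. Ding et al.\ \cite{ding} gave an a priori noise bound under which planar PGO has a unique local minimizer in a prescribed basin. Without noise, synchronization on a sphere of dimension at least two has no spurious local minimizer on any connected graph \cite{markdahl18}. McRae and Boumal \cite{mcrae} obtained such guarantees for low-rank relaxations under small noise.

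The second group allows arbitrary data. The matrix relaxation of rotation averaging is always exact for three poses \cite{eriksson}, but it can fail for four planar rotations \cite{brynte}. For real semidefinite programs with unit diagonal, E.-Nagy, Laurent and Varvitsiotis \cite{nagy} asked which graphs guarantee a solution of rank at most $r$. The answer is the forests for $r=1$, and they found two forbidden minors for $r=2$. Their work is the closest precedent for our second result. It treats neither quaternion data nor local minimizers. For the real Burer--Monteiro factorization of rank $p$, all second-order stationary points are optimal for generic costs when $p(p+1)/2>n$, and for all costs when $p>n/2$ \cite{bvb}. These thresholds are essentially sharp \cite{ww,ocarroll}. Wu \cite{wu} gave rank bounds in terms of the rank-width of a real cost matrix, for second-order stationary points that satisfy a non-flatness condition.

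\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\caption{Global optimality results for rotation estimation and related problems.}
\label{tab}
\begin{tabular}{lllll}
\toprule
Paper & Variables & Graphs & Noise & Conclusion\\
\midrule
Rosen et al.\ \cite{rosen} & $SE(d)$ & connected & small & exact relaxation\\
Eriksson et al.\ \cite{eriksson} & $SO(3)$ & three vertices & arbitrary & exact relaxation\\
Markdahl et al.\ \cite{markdahl18} & spheres & connected & none & no spurious minimizer\\
McRae and Boumal \cite{mcrae} & Stiefel & connected & small & no spurious minimizer\\
Boumal et al.\ \cite{bvb} & $\mathcal S^{p-1}$ & $n<2p$ & arbitrary & no spurious minimizer\\
E.-Nagy et al.\ \cite{nagy} & $\mathcal S^1$, real data & characterized & arbitrary & exact relaxation\\
This paper & unit quaternions & characterized & arbitrary & both\\
\bottomrule
\end{tabular}
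\end{table}

\subsection{Contributions}
Let $\U$ be the set of unit quaternions. Given measurements $q_{ij}\in\U$ and weights $\kappa_{ij}>0$ on the edges of a graph $G=(\mathcal V,\mathcal E)$, the rotation part of the vMF model of \cite{chen} is
\begin{equation}\label{model}
\min_{q_1,\dots,q_n\in\U}\ \sum_{(i,j)\in\mathcal E}\kappa_{ij}\,\|q_j^*q_iq_{ij}-1\|^2 .
\end{equation}
The \emph{loop number} of a connected graph with $n$ vertices and $m$ edges is $\ell=m-n+1$, which is the number of loop closures. A local minimizer is \emph{spurious} if it is not global. Our results are the following.
\begin{enumerate}
\item[(i)] Model \eqref{model} has no spurious local minimizer for any data if and only if every block of $G$ has at most four vertices or loop number at most two (Theorem \ref{thm-landscape}).
\item[(ii)] Its semidefinite relaxation is exact for all data if and only if $G$ has none of nine explicit minors (Theorem \ref{thm-exact}). The admissible graphs include $K_5$, $K_{3,3}$ and all series-parallel graphs with three loops.
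\item[(iii)] On every graph, the relaxation of quaternion rank $p>3(\ell-1)/4$ has only globally optimal second-order stationary points. Every rank $p\le(\ell+3)/6$ has a spurious local minimizer on some graph with at most $\ell$ loops (Theorem \ref{thm-rank}).
\item[(iv)] The limit of two loops remains sharp for equal weights and arbitrarily small noise. With translations, a single loop can have a spurious local minimizer (Section \ref{sec-examples}).
\end{enumerate}
To our knowledge, (i) and (ii) are the first characterizations of this kind for the quaternion model. None of the positive results needs a noise bound or a genericity assumption. All the forbidden minors come from one construction, which encodes trilateration in $\R^4$. Four ranges leave two mirror solutions, and this produces a spurious minimizer. Five ranges can be consistent only in a higher dimension, and this produces a relaxation gap.

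Section \ref{sec-pre} fixes the notation, and Section \ref{sec-model} sets up the relaxations and three reductions. The obstructions are built in Section \ref{sec-obs}. The main theorems are proved in Section \ref{sec-main}, and Section \ref{sec-examples} contains the examples.

\section{Notation and preliminaries}\label{sec-pre}
This section recalls the facts about quaternion matrices and graphs that are used below.

\subsection{Quaternion matrices}
As in \cite{chen}, $\Q\cong\R^4$ denotes the quaternions, with imaginary units $\qi,\qj,\qk$. The star denotes the conjugate transpose, and $Y_i$ is the $i$-th row of a matrix $Y$. Scalars act on column vectors from the right. We have $\re(ab)=\re(ba)$, and $\re\tr(A^*B)$ is the Euclidean inner product of matrices. Spans, dimensions and orthogonality are always taken over $\R$.

If $S$ is Hermitian, then $y^*Sy$ is real, and $S$ is unitarily diagonalizable with real eigenvalues \cite{zhang}. The notation $S\succeq0$ and Schur complements have their usual meaning. The Hermitian $2\times2$ matrices form a real vector space of dimension six.

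\subsection{Graphs and minors}
Graphs are finite, simple and connected, and have at least two vertices. A \emph{block} is a 2-connected graph or a single edge, and the blocks of $G$ are its maximal subgraphs of this kind. A \emph{minor} is obtained from a subgraph by contracting edges and merging parallel edges. A subdivision is \emph{proper} if at least one edge is subdivided. An \emph{ear} of a subgraph $H$ is a path with two distinct ends in $H$ and no other vertex or edge in $H$.

To \emph{add a triangle} on an edge means to add a new vertex adjacent to both of its ends. A \emph{2-tree} is obtained from a single edge by adding triangles. A 2-tree with $n$ vertices has loop number $n-2$. There are two 2-trees with five vertices and five with six vertices.

\begin{lemma}\label{lem-graph}
\cite{diestel} The following statements hold.
\begin{enumerate}
\item[(a)] If $H\subseteq G$ are 2-connected, then every edge of $G$ outside $H$ lies on an ear of $H$. Adding an ear preserves 2-connectivity and raises the loop number by one.
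\item[(b)] A graph with a $K_4$ minor contains a subdivision of $K_4$. A graph without a $K_4$ minor is a spanning subgraph of a 2-tree, and hence has at least two vertices of degree at most two.
\end{enumerate}
\end{lemma}

The \emph{nodes} of a block are its vertices of degree different from two. In a cycle we declare two arbitrary vertices to be the nodes. The edges split into \emph{threads}, which are paths joining two distinct nodes with no node in their interior. If $\ell\ge2$, each node has degree at least three, and the threads outnumber the nodes by $\ell-1$. Then there are at most $2(\ell-1)$ nodes. Thus every block satisfies
\begin{equation}\label{threads}
\#\{\text{threads}\}\le\max\{2,\,3(\ell-1)\}.
\end{equation}
A block with $\ell=2$ is a \emph{theta graph}, that is, three threads between two nodes. For $\ell=3$, listing the cases of two, three and four nodes gives four patterns of threads:
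\begin{enumerate}
\item[(T1)] four parallel threads;
\item[(T2)] a triangle with two sides doubled;
\item[(T3)] a quadrilateral with two opposite sides doubled;
\item[(T4)] the complete graph $K_4$.
\end{enumerate}

\section{The Unit Quaternion Model and Its Relaxations}\label{sec-model}
In this section, we write \eqref{model} as a Hermitian quadratic problem and describe its behavior with respect to blocks, minors and threads.

Put $x_i=q_i^*$. The cost in \eqref{model} becomes $\sum\kappa_{ij}\|x_i-q_{ij}x_j\|^2=x^*Cx$, where $C$ is Hermitian and $C_{ij}=-\kappa_{ij}q_{ij}$ on the edges. Let $\Cc(G)$ be the space of Hermitian matrices whose off-diagonal entries vanish outside the edges of $G$. We call $C\in\Cc(G)$ \emph{full} if it is nonzero on every edge. The diagonal only adds a constant to the cost, so the instances of \eqref{model} correspond to the full matrices.

Repeated measurements of a pair add up in $C_{ij}$, and two measurements of weight $\kappa$ can produce any entry of norm at most $2\kappa$. Arbitrary relative weights therefore occur already with the common concentration parameter of \cite{chen}.

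For $p\ge1$, consider
\begin{equation}\tag{P$_p$}
\min\ \re\tr(Y^*CY)\quad\text{s.t.}\quad Y\in\Q^{n\times p},\ \|Y_i\|=1,\ i=1,\dots,n,
\end{equation}
and
\begin{equation}\tag{SDP}
\min\ \re\tr(CX)\quad\text{s.t.}\quad X\in\Q^{n\times n},\ X\succeq0,\ X_{ii}=1,\ i=1,\dots,n.
\end{equation}
Problem (P$_1$) is the model \eqref{model}, and (P$_p$) is the factorization $X=YY^*$ of (SDP). The \emph{gap} of $C$ is the optimal value of (P$_1$) minus that of (SDP). We call $G$ \emph{exact} if the gap is zero for every $C\in\Cc(G)$. The gap is continuous in $C$, so it suffices to test full matrices.

A \emph{change of gauge} replaces $Y_i$ by $g_i^*Y_i$ and $C_{ij}$ by $g_i^*C_{ij}g_j$, with $g_i\in\U$. It gives an equivalent problem, and it can make the entries along any given path real.

\subsection{Optimality conditions}
A matrix $V$ is tangent at a feasible $Y$ if $\re(V_iY_i^*)=0$ for all $i$. The \emph{multiplier matrix} of $Y$ is $S=C-\Lambda$, where $\Lambda$ is diagonal with $\Lambda_{ii}=\re((CY)_iY_i^*)$.

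\begin{definition}
A feasible $Y$ is a second-order stationary point if
\begin{equation}\label{sosp}
SY=0\quad\text{and}\quad\re\tr(V^*SV)\ge0\ \text{ for every tangent } V.
\end{equation}
It is certified if $SY=0$ and $S\succeq0$.
\end{definition}

Condition \eqref{sosp} says that the cost has zero first derivative and nonnegative second derivative along every smooth feasible curve through $Y$. In particular, it holds at local minimizers.

For any real diagonal $\Lambda$ and $S=C-\Lambda$, the cost of a feasible $X$ is $\re\tr(SX)+\tr\Lambda$. Hence $X$ is optimal whenever $S\succeq0$ and $SX=0$. A certified $Y$ is therefore optimal for (P$_p$), and $YY^*$ is optimal for (SDP). Conversely, $X=I$ is strictly feasible, so strong duality provides such a matrix $S\succeq0$ with $SX=0$ for every optimal $X$.

\subsection{Blocks and minors}
\begin{lemma}\label{lem-block}
Write $C=\sum_BC_B$, where $B$ runs over the blocks of $G$ and $C_B\in\Cc(B)$.
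\begin{enumerate}
\item[(a)] A second-order stationary point $Y$ for $C$ restricts to a second-order stationary point for each $C_B$. If all these restrictions are certified, so is $Y$.
\item[(b)] If all blocks of $G$ are exact, so is $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $V$ be tangent at the restriction of $Y$ to $B$. For $v\in B$, the matrix
$\Omega_v=Y_v^*V_v-V_v^*Y_v-Y_v^*(V_vY_v^*)Y_v$
is skew-Hermitian and satisfies $Y_v\Omega_v=V_v$. After the edges of $B$ are deleted, each vertex $i$ is connected to exactly one $v\in B$. Put $Y_i(t)=Y_i\exp(t\Omega_v)$. This curve is feasible, has velocity $V$ on $B$, and keeps $Y_iY_j^*$ constant on all edges outside $B$. Only the cost of $B$ varies along it, which proves the first claim. The second follows because the multiplier matrix of $Y$ is the sum of those of its restrictions.

(b) Minimizers of (P$_1$) on the blocks can be made to agree at the cut vertices by right multiplication. So the value of (P$_1$) is the sum of its values on the blocks. The value of (SDP) is at least the corresponding sum.
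\end{proof}

A \emph{trap} of a continuous function $f$ on $\U^n$ is a nonempty compact set $K$ with
\[
\min_{\U^n}f<\min_Kf<\min_{\partial K}f .
\]
A trap contains a spurious local minimizer, and it persists under uniformly small changes of $f$.

\begin{lemma}\label{lem-minor}
Let $H$ be a minor of $G$. If some cost in $\Cc(H)$ has a trap, then so does some full cost in $\Cc(G)$. The same holds for a positive gap.
\end{lemma}
\begin{proof}
Both properties are open in $C$, so fullness can be arranged at the end. Since $G$ is connected, $H$ is a spanning subgraph of a contraction of $G$. Adding edges only enlarges the space of costs. It remains to treat the case where $H$ arises by contracting one edge $uv$ to the vertex $u$.

Assign each entry $C_{uj}$ to an edge $uj$ or $vj$ of $G$, keep the other entries, and add $\mu\|x_u-x_v\|^2$. The new cost agrees with the old one when $x_u=x_v$. By compactness, as $\mu\to\infty$, its minima over $\U^n$, $K\times\U$ and $\partial K\times\U$ tend to the minima of the old cost over $\U^{n-1}$, $K$ and $\partial K$. Hence a trap $K$ gives a trap $K\times\U$ for large $\mu$. Duplicating the row and column $u$ of a feasible $X$ shows that the value of (SDP) does not increase. So a positive gap also persists.
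\end{proof}

\subsection{Elimination of threads}
The next lemma shows that a thread contributes only one constraint beyond those at its ends, however long it is.

\begin{lemma}\label{lem-thread}
Let $G$ be a block, let $J$ be the set of vertices that are not nodes, and let $S\in\Cc(G)$ be full. Suppose that $S\succeq0$, or that $S$ is the multiplier matrix of a second-order stationary point. Then $S_{JJ}\succ0$.

Let $T$ be the Schur complement of $S_{JJ}$ in $S$. Each thread $e$, directed from $s$ to $t$, contributes a nonzero term $T_e$ to $T_{st}$, and $T_{st}$ is the sum of these terms. For a matrix $Z$ with $(SZ)_i=0$ for all $i\in J$, put
\[
N_i=Z_i^*Z_i,\qquad M_e=Z_s^*T_eZ_t+Z_t^*T_e^*Z_s .
\]
Then $N_i\in\operatorname{span}\{N_s,N_t,M_e\}$ for every vertex $i$ of $e$, and at every node $v$,
\begin{equation}\label{node}
2T_{vv}N_v+\sum_{e\ni v}M_e=Z_v^*(SZ)_v+(SZ)_v^*Z_v .
\end{equation}
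\end{lemma}
\begin{proof}
If $e$ is a single edge, then $T_e=S_{st}$. Let $e$ be a thread $s=v_0,v_1,\dots,v_L=t$ with $L\ge2$. A change of gauge does not affect $N_i$ or $M_e$, so we assume that the entries of $S$ along $e$ are real.

We claim that the real tridiagonal submatrix $S'$ on $v_0,\dots,v_{L-1}$ is positive semidefinite. This is clear if $S\succeq0$. Otherwise, let $Y$ be the stationary point. The equations $(SY)_i=0$ in the interior of $e$ express each row of $Y$ along $e$ as a real combination of $Y_{v_0}$ and $Y_{v_1}$. Since $4p>2$, some unit row $b$ is orthogonal to all these rows. For a real vector $\phi$ supported on $v_0,\dots,v_{L-1}$, the matrix $\phi b$ is tangent, and \eqref{sosp} gives $\phi^\top S'\phi\ge0$.

If $\phi_{v_0}=0$ and $\phi^\top S'\phi=0$, then $S'\phi=0$. The rows $v_0,v_1,\dots$ of this equation give $\phi_{v_1}=\phi_{v_2}=\dots=0$ in turn. Thus the submatrix $A$ on the interior of $e$ is positive definite. These submatrices are the diagonal blocks of the block diagonal matrix $S_{JJ}$, so $S_{JJ}\succ0$.

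The contribution of $e$ to $T_{st}$ is $T_e=-S_{sv_1}(A^{-1})_{v_1v_{L-1}}S_{v_{L-1}t}$. By Cramer's rule it equals $\pm\prod_jS_{v_{j-1}v_j}/\det A$, which is real and nonzero. Solving the interior equations gives $Z_i=\alpha_iZ_s+\beta_iZ_t$ with real $\alpha_i,\beta_i$. Hence
\[
N_i=\alpha_i^2N_s+\beta_i^2N_t+\alpha_i\beta_iT_e^{-1}M_e .
\]
Finally, $(SZ)_v=T_{vv}Z_v+\sum_eT_eZ_{t(e)}$, where $e$ runs over the threads leaving $v$ and $t(e)$ is the other end. Multiplying by $Z_v^*$ and adding the adjoint gives \eqref{node}.
\end{proof}

\section{Obstructions}\label{sec-obs}
In this section, we construct bad instances on twelve small graphs and describe the graphs that avoid them. Define
\begin{itemize}
\item $F_0$: the graph $K_4$ with one edge subdivided once;
\item $F_1$: the graph $K_4$ with two adjacent edges subdivided once each;
\item $F_2$: the graph $K_{2,4}$ with one edge added inside the class of size four;
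\item $F_3$: the graph $F_0$ with a triangle added on the edge opposite to the subdivided edge;
\item $F_4$: the graph $F_0$ with a triangle added on one half of the subdivided edge.
\end{itemize}
Let $\mathcal F_5$ consist of $F_0$ and the two 2-trees with five vertices. Let $\mathcal F_6$ consist of $F_1,\dots,F_4$ and the five 2-trees with six vertices.

\subsection{Encoding trilateration}
\begin{definition}
A graph $H$ on the vertices $0,1,\dots,d$ is a ranging graph if there are affinely independent points $z_1,\dots,z_d\in\Q$ and a matrix $S\in\Cc(H)$, $S\succeq0$, such that
\begin{equation}\label{kernel}
\ker S=\{(b,\ z_1b-a,\ \dots,\ z_db-a)^\top:\ a,b\in\Q\}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem-ranging}
All graphs in $\mathcal F_5\cup\mathcal F_6$ are ranging graphs.
\end{lemma}
\begin{proof}
A single edge is a ranging graph, with $S=0$. Suppose that $H$ is a ranging graph with $d\le4$, and add a triangle on an edge $ij$. Choose $z_{d+1}$ outside the affine hull of $z_1,\dots,z_d$. For the vectors $y$ in \eqref{kernel}, the map $(a,b)\mapsto(y_i,y_j)$ is a right-linear bijection. So $z_{d+1}b-a=\alpha y_i+\beta y_j$ for some fixed $\alpha,\beta\in\Q$. The form $y^*Sy+\|y_{d+1}-\alpha y_i-\beta y_j\|^2$ shows that the new graph is a ranging graph. This settles the 2-trees and reduces $F_3$ and $F_4$ to $F_0$.

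For the remaining graphs we use the form
\begin{equation}\label{cone}
(y'-zy_0)^*L(y'-zy_0),\qquad y'=(y_1,\dots,y_d)^\top,
\end{equation}
where $L\succeq0$ is supported on $H-0$ and its kernel consists of the constant vectors. This form has the kernel \eqref{kernel}. Its entry $(i,0)$ is $-(Lz)_i$, so we need $(Lz)_i=0$ at the vertices not adjacent to $0$.

For $r=3,4,5$, let $L_r$ be the circulant matrix on the cycle $1,\dots,r$ with diagonal entries $2$, entries $-1+\qi/2$ at $(j,j+1)$, and entries $-1-\qi/2$ at $(j+1,j)$. Its eigenvalues are
\[
2-2\cos\theta-\sin\theta=2\sin\tfrac\theta2\left(2\sin\tfrac\theta2-\cos\tfrac\theta2\right),\qquad\theta=\tfrac{2\pi j}r,\quad 0\le j<r .
\]
They are positive for $j\ne0$, because $\tan(\pi/5)>1/2$. Hence $L_r\succeq0$, and its kernel consists of the constant vectors. Take the following data.
\begin{center}\small
\begin{tabular}{llll}
\toprule
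$H$ & form of $L$ & not adjacent to $0$ & $z$\\
\midrule
$F_0$ & $L_4$ & $2$ & $(4,\ 2+\qi,\ 0,\ \qj)$\\
$F_1$ & $L_5$ & $2,\ 4$ & $(4,\ 2+\qi,\ 0,\ 2\qj-\qk,\ 4\qj)$\\
$F_2$ & $L_3$ plus $\|y_2-y_4\|^2+\|y_2-y_5\|^2$ & $2$ & $(8,\ 2+\qi+\qj+\qk,\ 0,\ 4\qj,\ 4\qk)$\\
\bottomrule
\end{tabular}
\end{center}
Substitution gives $(Lz)_i=0$ at the listed vertices. In each row $z_3=0$ and the other points are linearly independent, so the points are affinely independent.
\end{proof}

An \emph{orbit} in $\U^n$ is a set $\{xg:g\in\U\}$. Its elements differ only by the choice of the world frame.

\begin{lemma}\label{lem-two}
Let $f$ be continuous on $\U^n$, and suppose that its global minimizers form exactly two orbits. Then, for any graph on these $n$ vertices, there are an edge $ij$ and $g\in\U$ such that $f+\varepsilon\|x_i-gx_j\|^2$ has a trap for all small $\varepsilon>0$.
\end{lemma}
\begin{proof}
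Assume $\min f=0$, and call the orbits $O_+$ and $O_-$. The products $x_ix_j^*$ on the edges of a connected graph determine the orbit of $x$. So on some edge $ij$, the value $g$ of this product on $O_+$ differs from its value on $O_-$. The perturbed function is nonnegative and vanishes exactly on $O_+$. Let $K$ be a compact neighborhood of $O_-$ disjoint from $O_+$. The perturbed minimum over $K$ lies in $(0,4\varepsilon]$, whereas the one over $\partial K$ is at least $\min_{\partial K}f>0$.
\end{proof}

\begin{proposition}\label{prop-bad}
If $G$ has a minor in $\mathcal F_5$, then some instance of \eqref{model} on $G$ has a trap. If $G$ has a minor in $\mathcal F_6$, then some instance has a positive gap.
\end{proposition}
\begin{proof}
By Lemmas \ref{lem-minor} and \ref{lem-ranging}, it suffices to treat ranging graphs with $d=4$ and $d=5$. Given $\rho_1,\dots,\rho_d>0$, put $D=\operatorname{diag}(1,\rho_1,\dots,\rho_d)$ and $C=DSD\succeq0$. By \eqref{kernel}, a point $x\in\U^{d+1}$ has zero cost if and only if $\rho_ix_i=(z_i-\zeta)x_0$ for some $\zeta\in\Q$ and all $i\ge1$. Thus the orbits of zero cost correspond bijectively to the solutions $\zeta$ of
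\begin{equation}\label{ranges}
\|z_i-\zeta\|=\rho_i,\qquad i=1,\dots,d.
\end{equation}

Let $d=4$. The affine hull of the points $z_i$ is a hyperplane of $\R^4$. Choose $\zeta_+$ outside it and put $\rho_i=\|z_i-\zeta_+\|$. The solutions of \eqref{ranges} are $\zeta_+$ and its mirror image, so Lemma \ref{lem-two} gives a trap.

Let $d=5$ and $\rho_i^2=\|z_i\|^2+1$. The matrix with rows $Y_0=(1,0)$ and $Y_i=(z_i,1)/\rho_i$ is feasible for (P$_2$) and satisfies $CY=0$. So the value of (SDP) is zero. If $\zeta$ solved \eqref{ranges}, the affine function $z\mapsto\|z-\zeta\|^2-\|z\|^2-1$ would vanish at five affinely independent points, and hence identically. Its linear part would force $\zeta=0$, and then the function equals $-1$. This contradiction shows that the value of (P$_1$) is positive.
\end{proof}

\subsection{Graphs without obstructions}
\begin{lemma}\label{lem-sp}
Let $G$ be 2-connected.
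\begin{enumerate}
\item[(a)] If $G$ has a $K_4$ minor and at least five vertices, then it contains a proper subdivision of $K_4$.
\item[(b)] If $G$ has no $K_4$ minor and $\ell(G)\ge r$, where $r\in\{3,4\}$, then it has a 2-tree with $r+2$ vertices as a minor.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take a subdivision of $K_4$ in $G$. If it is $K_4$ itself, then it has an ear through a fifth vertex. Replace the edge between the ends of this ear by the ear.

(b) Let $H$ be minimal among the 2-connected minors of $G$ with loop number at least $r$. Lemma \ref{lem-graph}(a) gives $\ell(H)=r$. Call an edge \emph{free} if it lies in no triangle and its contraction leaves a 2-connected graph. Such a contraction preserves the loop number, so $H$ has no free edge. In particular, every vertex of degree two lies in a triangle.

Let $W$ be the set of vertices of degree two. Lemma \ref{lem-graph}(b) gives $|W|\ge2$. No two of them are adjacent, since their common neighbor would be a cut vertex. Thus $H$ arises from the block $H'=H-W$ by adding $|W|$ triangles on its edges, and $\ell(H')=r-|W|\le2$. If $H'$ is an edge, a triangle or $K_4$ minus an edge, then $H$ is the required 2-tree.

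Otherwise there are two cases. If $H'$ is a cycle of length at least four, it has at least four free edges, while $|W|\le3$. If $H'$ is a theta graph, it is $K_{2,3}$ or has a thread of length at least three. It then has at least three free edges, while $|W|=2$. In both cases some free edge of $H'$ carries no added triangle. That edge is free in $H$, a contradiction.
\end{proof}

\begin{lemma}\label{lem-structure}
A block with no minor in $\mathcal F_6$ is of one of the following types:
\begin{enumerate}
\item[(E1)] it has at most five vertices;
\item[(E2)] it has $\ell\le3$, and it is not a subdivision of $K_4$ in which two adjacent edges are both subdivided;
\item[(E3)] it is $K_4$ with one ear added;
\item[(E4)] it is $K_{3,3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G$ be such a block. If $\ell\le3$, then the absence of $F_1$ gives (E2). So we may assume that $\ell\ge4$ and $n\ge6$.

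Let $W_4$ be the wheel with hub $h$ and rim $r_1r_2r_3r_4$. We first note that every proper subdivision of $W_4$ has an $F_1$ minor. By symmetry, $r_1r_2$ or $hr_1$ is subdivided. Deleting the spoke $hr_4$ leaves a subdivision of $K_4$ on $h,r_1,r_2,r_3$, in which $r_1r_3$ is subdivided as well. Contracting an edge of $K_{3,3}$ gives $W_4$, so every proper subdivision of $K_{3,3}$ also has an $F_1$ minor.

Next, $G$ does not contain $W_4$ itself. Otherwise the wheel has an ear of length at least two, because $n\ge6$. If its ends are adjacent in the wheel, we obtain a proper subdivision of $W_4$. If its ends are $r_1$ and $r_3$, then the ear and the path $hr_4r_1$ are adjacent subdivided edges of a $K_4$ on $h,r_1,r_2,r_3$. Both cases give $F_1$.

If $G$ contains $K_{3,3}$, then $G=K_{3,3}$. Indeed, an ear between the two classes has length at least two and gives a proper subdivision. If the classes are $\{1,2,3\}$ and $\{4,5,6\}$ and an ear joins $1$ to $2$, then contracting it to an edge and deleting the edge $36$ gives $F_3$. We may therefore assume that $G$ contains no subdivision of $W_4$ or $K_{3,3}$.

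By Lemma \ref{lem-sp}, $G$ contains a subdivision $H$ of $K_4$ with nodes $a,b,c,d$, whose thread $A$ from $a$ to $b$ has length at least two. Since $F_1$ is excluded, the threads $ac,ad,bc,bd$ are single edges. Let $B$ be the thread from $c$ to $d$. As $\ell\ge4$, the subgraph $H$ has an ear. Let $E$ be any ear.

Suppose that $E$ joins $A$ to $B$. If both ends are nodes, then $E$ has length at least two and gives $F_1$. If exactly one end is a node, then $H\cup E$ is a subdivision of $W_4$. If neither is, then $H\cup E$ is a subdivision of $K_{3,3}$. All three cases are excluded.

Suppose that both ends lie on $A$, or both on $B$, and that they are not both nodes. Contract the cycle formed by $E$ and a segment of that thread to a triangle, keeping the ends of $E$ distinct. Contract the rest of the thread to one edge, and the opposite thread to one edge. This gives $F_4$.

So the ends of $E$ are $\{a,b\}$ or $\{c,d\}$. Of the two parallel paths in $H\cup E$ between these ends, exactly one is a single edge: $G$ is simple, and two longer paths would give $F_2$. The opposite thread must then be a single edge, since otherwise we obtain $F_3$. As $A$ is not a single edge, it follows that $B$ is a single edge and $E$ is the edge $ab$. This is the only ear of $H$, so $G=H\cup E$ has type (E3).
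\end{proof}

\section{Global Optimality Analysis}\label{sec-main}
We now show that the obstructions of Section \ref{sec-obs} are the only ones, first for local minimizers and then for the relaxation gap. After that we turn to arbitrary graphs.

\subsection{Local minimizers}
As in \cite{bvb}, the aim is to turn a negative direction of $S$ into a tangent direction by counting dimensions. The first lemma counts vertices, as that paper does. The second counts threads.

\begin{lemma}\label{lem-four}
If $n\le4$, every second-order stationary point $x$ of {\rm(P$_1$)} is certified.
\end{lemma}
\begin{proof}
Suppose that $y^*Sy<0$. For $a\in\R$ and $b\in\Q$, the vector $v=xa+yb$ is tangent when $a+\re(y_ibx_i^*)=0$ for all $i$. These are at most four equations in five real unknowns. They have a nonzero solution, which must have $b\ne0$. Since $Sx=0$, we get $v^*Sv=\|b\|^2y^*Sy<0$, contrary to \eqref{sosp}.
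\end{proof}

\begin{lemma}\label{lem-count}
Let $G$ be a block with fewer than $4p$ threads, and let $C\in\Cc(G)$ be full. Then every second-order stationary point $Y$ of {\rm(P$_p$)} is certified.
\end{lemma}
\begin{proof}
Suppose that $S\not\succeq0$. Since $S_{JJ}\succ0$, the Schur complement $T$ of Lemma \ref{lem-thread} is not positive semidefinite. There are at least two nodes. So we can choose positive weights $w_v$ on them such that the ratios $T_{vv}/w_v$ are either all zero or not all equal. Put $W=\operatorname{diag}(w_v)$. A negative eigenvalue $-\mu$ of $W^{-1/2}TW^{-1/2}$ gives a vector $y\ne0$ on the nodes with $Ty=-\mu Wy$. Extend $y$ to all vertices by requiring $(Sy)_i=0$ on $J$. Then $(Sy)_v=-\mu w_vy_v$ at the nodes, and $y^*Sy<0$.

Apply Lemma \ref{lem-thread} to $Z=[Y\ \ y]$. The upper right $p\times1$ block of $N_i$ is $\nu_i=Y_i^*y_i$. Let $m_e$ be the same block of $M_e$. All the vectors $\nu_i$ lie in the span of the node vectors $\nu_v$ and the thread vectors $m_e$. Since $SY=0$, equation \eqref{node} gives one linear relation for each node:
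\begin{equation}\label{relation}
(2T_{vv}+\mu w_v)\,\nu_v+\sum_{e\ni v}m_e=0 .
\end{equation}
The coefficient rows of these relations are independent. Indeed, a vanishing combination with multipliers $c_v$ has $c_s+c_t=0$ for each thread $st$, so all $|c_v|$ are equal. By the choice of the weights, $2T_{vv}+\mu w_v\ne0$ at some node, and there $c_v=0$.

Therefore the dimension of the span of the $\nu_i$ is at most the number of threads, which is less than $4p=\dim_\R\Q^p$. Choose a nonzero row $b\in\Q^{1\times p}$ with $\re(b\nu_i)=0$ for all $i$, and put $V=yb$. Then
\[
\re(V_iY_i^*)=\re(b\nu_i)=0,\qquad\re\tr(V^*SV)=\|b\|^2y^*Sy<0,
\]
which contradicts \eqref{sosp}.
\end{proof}

\begin{theorem}\label{thm-landscape}
For a graph $G$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $C\in\Cc(G)$, every second-order stationary point of {\rm(P$_1$)} is certified.
\item[(b)] For all measurements and positive weights, every local minimizer of \eqref{model} is global.
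\item[(c)] None of the three graphs in $\mathcal F_5$ is a minor of $G$.
\item[(d)] Every block of $G$ has at most four vertices or loop number at most two.
\end{enumerate}
\end{theorem}
\begin{proof}
Certified points are global minimizers, so (a) implies (b). Proposition \ref{prop-bad} shows that (b) implies (c). By Lemma \ref{lem-sp}, a block with at least five vertices and $\ell\ge3$ has $F_0$ or a 2-tree with five vertices as a minor. So (c) implies (d).

Assume (d). This condition passes to subgraphs. We may thus delete the edges where $C$ vanishes, treat the components separately, and assume that $C$ is full. By Lemma \ref{lem-block}, we may also assume that $G$ is a block. If $n\le4$, Lemma \ref{lem-four} applies. If $\ell\le2$, there are at most three threads by \eqref{threads}, and Lemma \ref{lem-count} applies with $p=1$.
\end{proof}

\begin{remark}
On these graphs, every stationary point that is not a global minimizer has a direction of negative curvature. Any method that converges to second-order stationary points therefore solves \eqref{model} from any initialization. On all other graphs, spurious local minimizers occur for a nonempty open set of data.
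\end{remark}

\subsection{Exactness of the semidefinite relaxation}
The next lemma is the rank reduction argument of Barvinok and Pataki \cite{barvinok,pataki}, applied to two columns. See also \cite[Section 2.3]{nagy}.

\begin{lemma}\label{lem-reduce}
Suppose that, for every full $S\in\Cc(G)$ with $S\succeq0$ and every $Z\in\Q^{n\times2}$ with $SZ=0$, the matrices $N_i=Z_i^*Z_i$ span a space of dimension at most five. Then $G$ is exact.
\end{lemma}
\begin{proof}
Let $C$ be full, and let $X=YY^*$ be an optimal solution of (SDP) of least rank $r$, with $Y\in\Q^{n\times r}$. Strong duality gives a full $S=C-\Lambda\succeq0$ with $SY=0$. Suppose that $r\ge2$, and let $Z$ consist of the first two columns of $Y$. The Hermitian $2\times2$ matrices have dimension six, so one of them, $A\ne0$, satisfies $Z_iAZ_i^*=\re\tr(AN_i)=0$ for all $i$. Multiply $A$ by a real number so that its least eigenvalue is $-1$. Then
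\[
X+ZAZ^*=Y\operatorname{diag}(I_2+A,\,I_{r-2})\,Y^*
\]
is feasible, is annihilated by $S$, and has rank less than $r$. This contradicts the choice of $X$.
\end{proof}

\begin{theorem}\label{thm-exact}
For a graph $G$, the following are equivalent.
\begin{enumerate}
\item[(a)] For all measurements and weights, {\rm(SDP)} has an optimal solution of rank one.
\item[(b)] None of the nine graphs in $\mathcal F_6$ is a minor of $G$.
\item[(c)] Every block of $G$ is of one of the types {\rm(E1)--(E4)}.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (a) says that $G$ is exact. It implies (b) by Proposition \ref{prop-bad}, and (b) implies (c) by Lemma \ref{lem-structure}. By Lemma \ref{lem-block}(b), it remains to show that blocks of the four types are exact. Blocks with $\ell\le2$ are exact by Theorem \ref{thm-landscape}(a). For the others we verify the hypothesis of Lemma \ref{lem-reduce}.

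Let $\mathcal N$ be the span of the $N_i$. By Lemma \ref{lem-thread}, it lies in the span of the matrices $N_v$ of the nodes and the matrices $M_e$ of the threads of length at least two. Moreover,
\begin{equation}\label{balance}
2T_{vv}N_v+\sum_{e\ni v}M_e=0\quad\text{at every node }v.
\end{equation}

For type (E1), there are at most five matrices $N_i$. For type (E3), there are four nodes and only one thread of length at least two. For type (E4), we have $T=S$. Sum \eqref{balance} over one class of $K_{3,3}$ and subtract the sum over the other class. All $M_e$ cancel, leaving $\sum_v\pm S_{vv}N_v=0$. Since $S\succeq0$ is full, $S_{vv}>0$, and the six matrices $N_v$ are dependent. In these three cases $\dim\mathcal N\le5$.

For type (E2) with $\ell=3$, we go through the four patterns of threads.

(T1) There are two nodes and four threads, and \eqref{balance} is a nontrivial relation among these six matrices.

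(T2) There are three nodes and five threads. The three relations \eqref{balance} are independent, because the vertex-edge incidence matrix of a triangle is nonsingular. So $\dim\mathcal N\le8-3$.

(T3) Let the threads $e_1,e_2$ join $a$ to $b$, let $e_3,e_4$ join $c$ to $d$, and let $bc$ and $da$ be the single threads. Choose the gauge so that $T_{da},T_{ab},T_{bc}$ are real. The rows of $Z$ at the nodes are annihilated by $T$, and $T_{da},T_{bc}\ne0$. The equations at $a$ and $b$ thus express $Z_d$ and $Z_c$ as real combinations of $Z_a$ and $Z_b$. Hence the space
\[
\mathcal W=\operatorname{span}\{N_a,\ N_b,\ Z_a^*Z_b+Z_b^*Z_a\}
\]
contains $N_c$, $N_d$, $M_{bc}$, $M_{da}$ and $M_{e_1}+M_{e_2}$. By \eqref{balance} at $c$, it also contains $M_{e_3}+M_{e_4}$. So $\mathcal N\subseteq\mathcal W+\operatorname{span}\{M_{e_1},M_{e_3}\}$.

(T4) We can label the nodes so that only $ab$ and $cd$ may be subdivided. Then $\mathcal N$ lies in the span of $N_a,N_b,N_c,N_d,M_{ab},M_{cd}$. Add \eqref{balance} at $a$ and $b$, and subtract it at $c$ and $d$. The other four threads cancel, and we get the nontrivial relation
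\[
T_{aa}N_a+T_{bb}N_b-T_{cc}N_c-T_{dd}N_d+M_{ab}-M_{cd}=0 .
\]
Thus $\dim\mathcal N\le5$ in every case.
\end{proof}

\begin{remark}
The vMF model treats the sign of each $q_{ij}$ as part of the data, and both theorems hold for every choice of signs. If the signs are unknown, one may minimize over them as well \cite{hartley}. The signs on a spanning tree can be absorbed into the variables. On an exact graph, this sign-invariant problem therefore reduces to $2^\ell$ semidefinite programs.
\end{remark}

\subsection{Arbitrary graphs}
Beyond the class of Theorem \ref{thm-landscape}, spurious minimizers can be removed by raising the rank, as in the staircase method of \cite{rosen}. The next theorem determines the required rank up to a constant factor.

\begin{theorem}\label{thm-rank}
Let $p\ge1$.
\begin{enumerate}
\item[(a)] If every block of $G$ has loop number at most $\ell$ and $4p>3(\ell-1)$, then every second-order stationary point of {\rm(P$_p$)} is certified, for every $C\in\Cc(G)$.
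\item[(b)] There are a graph with loop number $6p-3$ and treewidth at most three, and a cost on it, for which {\rm(P$_p$)} has a spurious local minimizer.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Reduce to a full cost on a block, as in Theorem \ref{thm-landscape}. Then apply \eqref{threads} and Lemma \ref{lem-count}.

(b) Take the vertices $(c,r)$ with $1\le c\le p$ and $0\le r\le4$. Let $(e_0,\dots,e_4)=(0,1,\qi,\qj,\qk)$. For $r\ge1$, put $u_{c,r}=Y_{c,r}-Y_{c,0}\in\Q^{1\times p}$, and let $E_c$ be the $c$-th standard unit row. Define
\[
\Phi(u)=\sum_{c=1}^p\sum_{r=2}^4\|u_{c,r}-e_ru_{c,1}\|^2+\sum_{c=1}^{p-1}\|u_{c+1,1}-u_{c,1}\|^2,\qquad
\Psi(u)=\sum_{c=1}^p\sum_{r=1}^4\big(\re(u_{c,r}E_c^*)\big)^2 .
\]
If $\Phi(u)=0$, then $u_{c,r}=e_rw$ for a common row $w$. If also $\Psi(u)=0$, then $\re(e_rw_c)=0$ for all $r$ and $c$, so $w=0$. Hence $\Phi+\Psi\ge2\varepsilon\|u\|^2$ for some $\varepsilon>0$.

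We use the cost $f(Y)=\Phi(u)-\varepsilon\|u_{1,1}\|^2$. It equals $\re\tr(Y^*CY)$ for a matrix $C$ supported on the following graph. For each $c$, there are three triangles on the edge $\{(c,0),(c,1)\}$. These edges, for consecutive $c$, are joined by four further edges. This graph has treewidth at most three, $5p$ vertices and $7p+4(p-1)$ edges, so $\ell=6p-3$.

Let $Y^0$ have the rows $Y^0_{c,r}=E_c$, so that $f(Y^0)=0$. Let $Y$ be feasible, with each row within distance $\sqrt\varepsilon$ of the corresponding row of $Y^0$. The difference $u_{c,r}$ of two unit rows is orthogonal to their midpoint, and this midpoint is within $\sqrt\varepsilon$ of $E_c$. Hence $\Psi(u)\le\varepsilon\|u\|^2$. It follows that $\Phi(u)\ge\varepsilon\|u\|^2$ and $f(Y)\ge0$. So $Y^0$ is a local minimizer.

Finally, let $\zeta=(1+\qi+\qj+\qk)/2$. The five quaternions $e_r-\zeta$ have norm one. The feasible point with rows $(e_r-\zeta)E_1$ has $\Phi=0$ and cost $-\varepsilon$. So $Y^0$ is not global.
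\end{proof}

\begin{remark}
The point $Y^0$ is modeled on the axial configuration of O'Carroll, Srinivas and Vijayaraghavan \cite{ocarroll}. Part (b) shows that the loop number in part (a) cannot be replaced by any function of the treewidth. For $p\ge2$, the minimizer $Y^0$ is not isolated modulo symmetry, because each group of five rows can be moved as a whole at no cost. It is therefore outside the scope of guarantees for non-flat points such as \cite{wu}.
\end{remark}

\section{Examples}\label{sec-examples}
This section tests the limits of Theorem \ref{thm-landscape} on two families that can be solved exactly. Both use the following elementary fact.

\begin{lemma}\label{lem-chain}
Let $L\ge3$, and let $a_0,a_L\in\U$ make an angle $\theta\in[0,\pi]$. The minimum of $\sum_{j=1}^L\|a_j-a_{j-1}\|^2$ over $a_1,\dots,a_{L-1}\in\U$ is $2L(1-\cos(\theta/L))$. It is attained exactly by equally spaced points on a shortest arc.
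\end{lemma}
\begin{proof}
The step angles $\alpha_j\in[0,\pi]$ have sum at least $\theta$, and the cost $\sum(2-2\cos\alpha_j)$ is strictly increasing in each. So it suffices to minimize over angles with sum $\theta$. Averaging two unequal angles whose sum is less than $\pi$ strictly lowers the cost. The only nonconstant choice without such a pair is $(\pi,0,\dots,0)$, up to order. Its cost is $4$, whereas equal angles cost at most $\pi^2/L<4$.
\end{proof}

\subsection{Three loops with equal weights and small noise}
\begin{proposition}
For every $L\ge3$, there is an instance of \eqref{model} with $\ell=3$ and all weights equal to one that has a spurious local minimizer, although every measurement error is a rotation by an angle of at most $\pi/L$.
\end{proposition}
\begin{proof}
Join $s$ to $t$ by four directed threads of length $L$, and let all true orientations be $1$. Let $w_1,\dots,w_4$ be purely imaginary unit quaternions forming a regular tetrahedron. On each edge of thread $r$, use the measurement $\exp(\pi w_r/(2L))$. Put $g=q_s^*q_t$ and $c_r=\re(gw_r^*)$. After a change of gauge, Lemma \ref{lem-chain} shows that the least cost of thread $r$ for a given $g$ is
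\[
\varphi(c_r)=2L\big(1-\cos(\arccos(c_r)/L)\big).
\]
We have $\varphi'(\cos\theta)=-2\sin(\theta/L)/\sin\theta$. The quotient $\sin(\theta/L)/\sin\theta$ is strictly increasing on $(0,\pi)$, because $\theta\cot\theta$ is strictly decreasing. So $\varphi$ is strictly decreasing and strictly convex. Since $\sum c_r=0$, the sum $\sum\varphi(c_r)$ is least exactly when all $c_r$ vanish, that is, when $g=\pm1$.

Now change the measurements on the first thread to $\exp((\pi/2-\delta)w_1/L)$, with $\delta>0$ small. This replaces $w_1$ by $\sin\delta+w_1\cos\delta$ in the definition of $c_1$. By continuity, the minimum over $K=\{\re g\le0\}$ remains smaller than the minimum over $\partial K$. At a minimizer in $K$, reversing the sign of $\re g$ increases $c_1$ and fixes $c_2,c_3,c_4$. This lowers the least cost, so $K$ is a trap.
\end{proof}

\subsection{The circular ring with translations}
With isotropic translational noise, the complete model of \cite{chen} adds the terms $\tau\|\bm t_j-\bm t_i-R_i\bm t_{ij}\|^2$ to \eqref{model}, where $R_i$ is the rotation matrix of $q_i$.

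\begin{proposition}
For every $n\ge3$ and $\tau>0$, the complete model has a spurious local minimizer on the ring with $n$ poses, for some measurements and rotation weights.
\end{proposition}
\begin{proof}
Number the poses $0,\dots,n-1$. Start with unit rotation weights, the measurement $-1$ on the closing edge, and the measurement $1$ on all other edges. By Lemma \ref{lem-chain} with $\theta=\pi$, the rotation cost is least exactly when $q_j=q_0\exp(j\pi w/n)$ for a purely imaginary unit quaternion $w$.

Let $\bm t_{01}=\bm d$ and $\bm t_{12}=-\bm d$ for a unit vector $\bm d$, and let the other translation measurements vanish. Minimizing over the positions leaves the term $(\tau/n)\|R_0\bm d-R_1\bm d\|^2$. At the points above, $R_0^\top R_1$ is the rotation by $2\pi/n$ about $w$. So this term vanishes exactly when $w=\pm\bm d$. The reduced cost thus has two orbits of global minimizers, and Lemma \ref{lem-two} creates a trap by changing one rotation term. A spurious minimizer of the reduced cost, together with its optimal positions, is a spurious local minimizer of the complete model.
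\end{proof}

\section{Conclusions}
Representing rotations by signed unit quaternions affects which pose graphs can be solved globally. For the rotation part of the vMF model, we characterized the graphs without spurious local minimizers by three forbidden minors, and the graphs with an exact semidefinite relaxation by nine. Both statements hold for arbitrary noise. For graphs with at most $\ell$ loop closures, the least quaternion rank that always removes spurious local minimizers is larger than $(\ell+3)/6$ and at most $\lfloor3(\ell-1)/4\rfloor+1$, for every $\ell\ge1$. We have not determined the exact constant between these bounds. Anisotropic rotation weights are also outside our analysis, since the cost is then no longer a quaternion Hermitian form.

\end{document}
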